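# Multitasking Hebbian Learning at Every Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multitasking Hebbian networks learn archetypes with blank entries from noisy examples. Their statistical pressure has been described at low storage, where it was stated to be the same with and without a teacher. We prove a Parisi-type formula for both training protocols at every temperature and every finite load. The number of examples, their quality and the dilution may all depend on the network size. The two pressures differ at every temperature once the noise in the examples is extensive, and at low temperature they can differ even for a single archetype. Further, when at least two thirds of the entries are blank and the archetypes are many, the pressure no longer depends on the dilution and all equilibrium Mattis magnetizations vanish. This last result rests on the fact, proved here, that the second derivative of the solution of the Parisi equation is a mixture of centered Gaussians.

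## 1 Introduction

The data supplied to a learning machine are usually noisy, incomplete and unlabelled. Extensions of the Hopfield model [2] address each of these features. Patterns with blank entries give multitasking networks [3], and replacing patterns by corrupted examples turns Hebbian storage into unsupervised [4] or supervised [5] learning. Agliari, Alessandrelli, Barra and Ricci-Tersenghi [1] combined the two extensions. Their main result [1, Theorem 1] is a single expression for the pressure of both protocols, for $K=o(N)$ archetypes on $N$ neurons. Its derivation takes the concentration of the order parameters for granted.

At high storage, networks trained on examples have been studied under replica symmetry [4–7]. Exact results at all temperatures are recent and concern pure storage. For independent $\pm1$ patterns, Barra and Durante [8] proved that the pressure converges. Ali, Boursier, Chen, Ho, Issa and Mourrat [9] identified the limit, and theirs is the closest earlier work. Gaussian patterns are treated in [9, 10], and orthogonally invariant couplings in [11]. These results do not cover unsupervised learning, even without dilution: the stored vectors are dependent and non-Gaussian, and their number may be much larger than $N$.

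Here we prove three results.

- Theorem 1 gives the pressure of both protocols at every load, with no concentration hypothesis. For examples of fixed quality, it allows any number of examples and any dilution that leaves a diverging number of non-blank entries per archetype.
- Theorem 2 describes the role of the teacher. In particular, the unsupervised half of [1, Theorem 1] is correct at high temperature and false in general.
- Theorem 3 solves the optimization over the order parameters for dilution $d\ge 2/3$, at every load. The constant $2/3$ is optimal.

Several methods are borrowed. Separating condensed patterns from a Gaussian bulk is the strategy of [8, 9], and our row-by-row replacement follows [15]. The passage from very many patterns to a Sherrington–Kirkpatrick (SK) interaction goes back to [16]. The Gaussian reference network belongs to the class solved in [11], but we need its pressure in the form used in [9]. We derive that form by adaptive interpolation [14] and the symmetry method of [9, 12], which originates in the work quoted as reference [7] of [9]. Apart from classical tools, we import only two one-body limits, stated in Appendix A.2.

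Section 2 introduces the model, Section 3 contains the results, and Section 4 concludes. Appendices A–C prove Theorem 1.

## 2 Multitasking Hebbian networks beyond low storage

### 2.1 The data-set and the cost functions

**Definition 1.** Let $d\in[0,1)$, $\bar d=1-d$ and $r\in(0,1]$. The archetype entries $\xi_i^\mu$, for $i\le N$ and $\mu\le K$, equal $0$ with probability $d$ and $\pm1$ with probability $\bar d/2$ each. The examples are $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$, for $a\le M$, where $\chi_i^{\mu,a}=\pm1$ has mean $r$. All the $\xi$'s and $\chi$'s are independent. We set

$$\rho=\frac{1-r^2}{Mr^2},\qquad \kappa=\frac1{1+(M-1)r^2},\qquad \lambda_N=\frac{\rho}{1+\rho}=(1-r^2)\kappa=1-Mr^2\kappa .$$

**Definition 2.** According to the protocol, the data vector of neuron $i$ is

$$x_i^{\rm unsup}=\sqrt{\kappa/\bar d}\,\big(\eta_i^{\mu,a}\big)_{\mu,a}\in\mathbb R^{KM},\qquad x_i^{\rm sup}=\sqrt{\kappa/(M\bar d)}\,\Big(\sum_a\eta_i^{\mu,a}\Big)_\mu\in\mathbb R^K .$$

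For a fixed source $J=(J_1,\dots,J_{k_0})$, let $h_{J,i}=\sum_{\mu\le k_0}J_\mu\xi_i^\mu$. The partition function and the quenched pressure are

$$\mathcal Z_N(J)=\sum_{\sigma\in\{\pm1\}^N}\exp\Big\{\frac\beta N\sum_{i<j}\langle x_i,x_j\rangle\sigma_i\sigma_j+\sum_ih_{J,i}\sigma_i\Big\},\qquad \mathcal A_N(J)=\frac1N\mathbb E\log\mathcal Z_N(J).$$

We write $(x,h_J)$ for a generic copy of $(x_i,h_{J,i})$ and $\omega$ for the Gibbs average at $J=0$. The Mattis magnetizations are $m_\mu=N^{-1}\sum_i\xi_i^\mu\sigma_i$.

**Remark 1.** These are the cost functions of [1] without the terms $i=j$, which add exactly $\beta\,\mathbb E|x|^2/(2N)$ to the pressure.

Let $E_1\subset\mathbb R^{KM}$ consist of the vectors that do not depend on $a$, and let $E_2=E_1^\perp$. The covariance of $x^{\rm unsup}$ equals $1$ on $E_1$ and $\lambda_N$ on $E_2$. We identify $E_1$ isometrically with $\mathbb R^K$, so that $x^{\rm sup}$ is the projection of $x^{\rm unsup}$ on $E_1$.

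### 2.2 From low storage to extensive load

Throughout, $\beta>0$ is fixed, while $K,M,r,d$ may depend on $N$. We assume

$$\frac KN\to\alpha<\infty,\qquad \lambda_N\to\lambda,\qquad \frac{K(M-1)\lambda_N^2}{N}\to\gamma<\infty,\qquad \frac{1+M\lambda_N^2}{N\bar d}\to0. \tag{H}$$

The parameter $\gamma$ is the load due to the noise in the examples. The setting of [1] has $\alpha=\gamma=0$.

**Remark 2.** We have $M\lambda_N^2\le r^{-2}$. So if $r$ is fixed, $K=O(N)$ and $N\bar d\to\infty$, then (H) holds along subsequences for every choice of $M$.

Constants $C,c>0$ do not depend on $N$, and $Z$ denotes a standard Gaussian variable.

## 3 Learning at every load: the statistical-mechanical picture

### 3.1 The statistical pressure

A *$k$-path* is a sequence $0\le q_0\le\dots\le q_{k-1}$, identified with the function equal to $q_\ell$ on $[\ell/k,(\ell+1)/k)$. We write $\int q$ for its integral over $[0,1)$. Put

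$$\mathsf T_{\zeta,v}f(y)=\zeta^{-1}\log\mathbb Ee^{\zeta f(y+\sqrt vZ)},\qquad \mathsf T_{0,v}f(y)=\mathbb Ef(y+\sqrt vZ).$$

For a path $q$, and a path $p$ with values in $[0,1]$, define

$$\Phi_q=\mathsf T_{0,q_0}\mathsf T_{\frac1k,q_1-q_0}\cdots\mathsf T_{\frac{k-1}k,q_{k-1}-q_{k-2}}[\log2\cosh]-\frac{q_{k-1}}2,$$

$$\mathcal E(p)=\frac12\int_0^1\Big(\frac1{1-\int\max(p,y)}-\frac1{1-y}\Big)dy\in[0,\infty].$$

Neither changes when the grid is refined. It is standard that $\Phi_q$ is even, that its derivatives are bounded, and that

$$|\Phi_q'|<1,\qquad 0\le\Phi_q''\le1,\qquad |y|-q_{k-1}/2\le\Phi_q(y)\le\log2\cosh y. \tag{1}$$

**Definition 3.** The slow noise is described by a set $\mathsf F\subset\{1,2\}$ of families and a number $b_0\ge0$.

- Family 1 is present if $\alpha>0$, with $(\alpha_1,\beta_1)=(\alpha,\beta)$.
- Family 2 is present if the protocol is unsupervised and $\gamma,\lambda>0$, with $(\alpha_2,\beta_2)=(\gamma/\lambda^2,\beta\lambda)$.
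- We set $b_0=\beta^2\gamma$ if the protocol is unsupervised and $\lambda=0$, and $b_0=0$ otherwise.

Let $\Lambda_\nu(s)=\frac12[\log s+(1-\beta_\nu)(1-s)]$. For an integrable random variable $h$, define

$$\mathcal G(h)=\sup_{s\in(0,\infty)^{\mathsf F}}\ \inf_{p^0,(p^\nu)}\Big\{\mathbb E\Phi_q(h)+\sum_{\nu\in\mathsf F}\alpha_\nu\big[\mathcal E(p^\nu)+\Lambda_\nu(s_\nu)\big]+\frac{b_0}4\Big(1+\int(p^0)^2\Big)\Big\}. \tag{2}$$

Here $q=b_0p^0+\sum_\nu\alpha_\nu\beta_\nu s_\nu p^\nu$, and the infimum runs over all $k$ and all $[0,1]$-valued $k$-paths.

**Theorem 1.** *Under (H), for either protocol and all $\beta$ and $J$,*

$$\mathcal A_N(J)=\max_n\Big\{\mathcal G\big(h_J+\beta\langle n,x\rangle\big)-\frac\beta2|n|^2\Big\}+o(1), \tag{3}$$

*where $n\in\mathbb R^K$ in the supervised case and $n\in\mathbb R^{KM}$ in the unsupervised case.*

The proof is in Appendices A–C. By (1), $|\mathcal G(h)-\mathcal G(h')|\le\mathbb E|h-h'|$, so only $|n|\le2$ matters in (3). For fixed $M,r,d$, the maximum is bounded and nondecreasing in $K$. Hence $\mathcal A_N(J)$ converges if $K$ is constant or tends to infinity. Appendix A.1 also shows that $s$ can be restricted in (2) to a compact set independent of $h$. Thus only paths $q\le C$ matter.

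**Corollary 1.** *If $\alpha=\gamma=0$, then*

$$\mathcal A_N(J)=\max_n\Big\{\mathbb E\log2\cosh(h_J+\beta\langle n,x\rangle)-\frac\beta2|n|^2\Big\}+o(1).$$

In the supervised case, the substitution $n_\mu=\bar n_\mu\sqrt{(1+\rho)/\bar d}$ recovers [1, Theorem 1]. The factor $1/2$ in the quadratic term appears in the proof given there, though not in the statement. In the unsupervised case, the formula of [1] amounts to restricting $n$ to $E_1$.

**Remark 3.** Let $\alpha>0$, $r\to0$ and $Mr^4\to c\in(0,\infty)$. The data-set entropy $\rho$ tends to zero, but $\gamma=\alpha/c$. The unsupervised network then has the pressure of a storing network with an added SK interaction. So $\rho$ alone does not control learning at high storage, in line with the heuristic analysis of [4].

### 3.2 The role of the teacher

**Theorem 2.** *Assume (H), and let $\Delta_N=\mathcal A_N^{\rm unsup}(0)-\mathcal A_N^{\rm sup}(0)$.*

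1. *If $\gamma>0$, then $\liminf\Delta_N>0$ for every $\beta>0$.*
2. *If $\gamma=0$ and $\beta\lambda\le1$, then $\Delta_N\to0$.*
3. *Fix $K$, $d$, $r<1$ and an even $M$. There is $\beta_*<\infty$ such that $\lim\Delta_N>0$ for $\beta>\beta_*$. For $K=1$ and $M=2$ one can take $\beta_*=1/\lambda$, so the temperature condition in part 2 is optimal.*

*Proof.* (1) It suffices to show that $\mathcal G^{\rm unsup}(h)\ge\mathcal G^{\rm sup}(h)+c$ whenever $\mathbb Eh^2\le4\beta^2$.

Formula (A.2) for a single spin gives $\partial_{q_\ell}\Phi_q(h)\ge-\frac1{2k}\mathbb E\tanh^2(h+Y)$. By Girsanov's theorem and (1), $Y$ is a centered Gaussian of variance $q_{k-1}$ plus a drift of size at most $q_{k-1}$. Hence there is $\vartheta<1$ such that, for paths $q,q'\le C$,

$$\mathbb E\Phi_{q+q'}(h)\ge\mathbb E\Phi_q(h)-\frac\vartheta2\int q'.$$

Suppose $\lambda=0$, and put $y=\int p^0$. The terms containing $b_0$ raise the expression in (2) by at least $\frac{b_0}4(1+y^2-2\vartheta y)\ge\frac{b_0}4(1-\vartheta^2)$.

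Suppose $\lambda>0$. Choose $s_2=1+\beta_2$ and put $y=\int p^2$, the integral of the path of family 2. By Jensen's inequality, replacing that path by the constant $y$ does not increase $\mathcal E$. So family 2 adds at least

$$\frac{\alpha_2}2\Big[\frac y{1-y}+\log(1-y)-\vartheta\beta_2(1+\beta_2)y+\log(1+\beta_2)-\beta_2(1-\beta_2)\Big].$$

For $\vartheta=1$ the bracket has minimum $0$, attained only at $y=\beta_2/(1+\beta_2)>0$, and it diverges as $y\to1$. For $\vartheta<1$ its minimum is therefore positive.

(2) The two functionals $\mathcal G$ now coincide, so $\liminf\Delta_N\ge0$. Write $n=n'+n''\in E_1\oplus E_2$. The examples of each archetype are exchangeable, so $\mathbb E[\langle n'',x\rangle\mid x^{\rm sup}]=0$. Since $\Phi_q''\le1$,

$$\mathbb E\Phi_q(\beta\langle n,x\rangle)\le\mathbb E\Phi_q(\beta\langle n',x\rangle)+\tfrac12\beta^2\lambda_N|n''|^2 .$$

The component $n''$ therefore gains at most $\frac\beta2(\beta\lambda_N-1)|n''|^2\le o(1)$ in (3).

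(3) Let $n'$ be a supervised maximizer in Corollary 1. Put $w=(e_{1,1}-e_{1,2})/\sqrt2\in E_2$ and $\Omega=\{x^{\rm sup}=0\}$. We apply the conditional Jensen inequality outside $\Omega$ and Taylor's formula on $\Omega$. Passing from $n'$ to $n'+\epsilon w$ then gains at least

$$\tfrac12\beta\epsilon^2\big(\beta\,\mathbb E[\langle w,x\rangle^2\mathbf 1_\Omega]-1\big)+O(\epsilon^4).$$

The expectation is positive when $M$ is even and $r<1$. For $K=1$ and $M=2$, the variable $\langle w,x\rangle$ vanishes outside $\Omega$, so the expectation equals $\lambda$. ∎

### 3.3 Strong dilution: the threshold 2/3

**Theorem 3.** *Assume (H), $d\ge2/3$ and $K\bar d\to\infty$. For either protocol and every $\beta$,*

$$\mathcal A_N(0)\to\mathcal A_*:=\max_{u\ge0}\Big\{\mathcal G(\beta uZ)-\frac\beta2u^2\Big\},\qquad \mathbb E\,\omega\Big(\max_{\mu\le K}|m_\mu|\Big)\to0 .$$

*If $\alpha>0$, then $\mathcal A_*=\mathcal G(0)$. For every fixed $d<2/3$, the first limit fails when $r=1$, $\alpha=0$ and $\beta$ is slightly larger than $1$.*

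It is shown in [9] that $\Phi_q(\sqrt t)$ is concave in $t$. We need the following stronger property.

**Lemma 1.** *For every path $q$ there is a random variable $\Theta\in(0,\infty)$ with $\Phi_q'(y)=\mathbb E\operatorname{erf}(\Theta y)$. Consequently,*

$$\Phi_q(y)=\Phi_q(0)+\frac2\pi\int_0^\infty\frac{1-\cos ty}{t^2}\,w_q(t)\,dt,\qquad w_q(t)=\mathbb Ee^{-t^2/(4\Theta^2)} . \tag{4}$$

*Moreover $w_q\ge c$ on $[0,1]$, uniformly over $q\le C$.*

*Proof.* Let $\mathcal K$ be the set of continuous odd functions $\varphi$ such that $t\mapsto\varphi'(\sqrt t)$ is completely monotone on $(0,\infty)$. It is a convex cone containing the identity. For $\varphi\in\mathcal K$, the function

$$\frac d{dt}\varphi(\sqrt t)^2=\varphi'(\sqrt t)\int_0^1\varphi'(a\sqrt t)\,da$$

is completely monotone, so $\varphi(\sqrt t)^2$ is a Bernstein function. A completely monotone function of a Bernstein function is completely monotone. By the chain rule, $\mathcal K$ is therefore closed under composition.

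By Bernstein's theorem, the set $\mathcal K_1$ of elements bounded by $1$ consists exactly of the functions $\mathbb E\operatorname{erf}(\Theta y)$ with $\Theta\in[0,\infty)$. It has three properties.

- It is preserved by $\mathsf T_{0,\epsilon}$, which replaces $\Theta$ by $\Theta/\sqrt{1+2\epsilon\Theta^2}$.
- It is closed under uniform limits. Indeed, laws on $[0,\infty]$ form a compact set, and continuity excludes an atom at $\infty$.
- It contains $\tanh$, because $\cosh^{-2}\sqrt t=\prod_{j\ge1}\big(1+\frac{4t}{\pi^2(2j-1)^2}\big)^{-2}$.

Consider one step of the recursion defining $\Phi_q$, and let $U_v=(\mathsf T_{\zeta,v}f)'$ with $U_0\in\mathcal K_1$. This function has bounded derivatives and solves $\partial_vU=\frac12U''+\zeta UU'$. Define

$$V_0=U_0,\qquad V_{j+1}=\mathsf T_{0,\epsilon}\big[V_j\circ(\mathrm{id}+\epsilon\zeta V_j)\big].$$

Every $V_j$ lies in $\mathcal K_1$. By Taylor's formula, $U_{j\epsilon}$ satisfies the same recursion up to a uniform error $O(\epsilon^2)$. Hence

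$$\|V_{j+1}-U_{(j+1)\epsilon}\|_\infty\le\big(1+\epsilon\zeta\|U_{j\epsilon}'\|_\infty\big)\|V_j-U_{j\epsilon}\|_\infty+C\epsilon^2 .$$

Letting $\epsilon=v/j\to0$ gives $U_v\in\mathcal K_1$. By induction $\Phi_q'\in\mathcal K_1$, and $\Theta>0$ because $\Phi_q'(\infty)=1$.

Formula (4) follows by integrating twice the identity $\frac d{dy}\operatorname{erf}(\Theta y)=\frac2\pi\int_0^\infty\cos(ty)e^{-t^2/(4\Theta^2)}dt$. Finally, (1) and convexity give $\Phi_q'(y_0)\ge1/2$ for some $y_0$ depending only on $C$. So $\mathbb P(\operatorname{erf}(\Theta y_0)\ge1/4)\ge1/4$, which gives the lower bound on $w_q$. ∎

*Proof of Theorem 3.* We compare characteristic functions, as in Haagerup's treatment of the Khintchine inequality [18].

**The pressure.** The function $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$. Thus, for $y>0$ and $d\ge2/3$,

$$\sin y<y(2+\cos y)/3\le y(d+\bar d\cos y).$$

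Integrating the logarithmic derivative of $d+\bar d\cos y$ gives

$$\psi(y):=d+\bar d\cos y-e^{-\bar dy^2/2}>0\qquad(y\ne0).$$

Also $\liminf_{y\to\infty}\psi(y)\ge1/3$.

Let $|n|\le2$ and $J\in[0,1]$. The field $\Xi=J\xi^1+\beta\langle n,x\rangle$ is a sum of independent terms $\xi^\mu Y_\mu$, with $Y_\mu$ independent of $\xi^\mu$. Put $v=\mathbb E\Xi^2$. Jensen's inequality in each factor gives

$$\mathbb E\cos t\Xi=\prod_\mu\mathbb E[d+\bar d\cos tY_\mu]\ge e^{-t^2v/2}\big(1+\mathbb E\psi(tY_1)\big).$$

By Lemma 1,

$$\mathcal G(\Xi)\le\mathcal G(\sqrt vZ)-c\int_{1/2}^1\mathbb E\psi(tY_1)\,dt .$$

We have $v\le\beta^2|n|^2+2J\|\xi^1Y_1\|_2$. By (1), the map $v\mapsto\mathcal G(\sqrt vZ)$ is nondecreasing and $\frac12$-Lipschitz. Therefore

$$\mathcal G(\Xi)-\frac\beta2|n|^2\le\mathcal A_*+J\|\xi^1Y_1\|_2-c\int_{1/2}^1\mathbb E\psi(tY_1)\,dt. \tag{5}$$

At $J=0$ this gives $\limsup\mathcal A_N(0)\le\mathcal A_*$. For the converse, take $n=uK^{-1/2}(1,\dots,1)\in\mathbb R^K\simeq E_1$. By (B.1) and $K\bar d\to\infty$, Lyapunov's theorem shows that $\langle n,x\rangle$ converges in law to $uZ$, with bounded second moments.

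If $\alpha>0$, add one pattern $g$ to family 1 in the Gaussian network of Proposition 1. Its limit $\mathcal G(0)$ is unchanged. The inequality $\frac1{2N}\langle g,\sigma\rangle^2\ge u\langle g,\sigma\rangle-Nu^2/2$ then gives $\mathcal G(0)\ge\mathcal G(\beta uZ)-\beta u^2/2$. Hence $\mathcal A_*=\mathcal G(0)$.

**The magnetizations.** Passing to a subsequence, assume that $d$ converges. If the limit is $1$, then $\max_\mu N^{-1}\sum_i|\xi_i^\mu|\to0$ in probability by Hoeffding's inequality, and we are done.

Otherwise $\mathbb EY_1^4\le C$ by (B.1). Fix $\epsilon>0$. If $\|\xi^1Y_1\|_2\ge\epsilon$, the Paley–Zygmund inequality bounds the integral in (5) below by some $c(\epsilon)>0$. So for small $J>0$, the right side of (5) is at most $\mathcal A_*+J\epsilon$ for all $|n|\le 2$. Jensen's inequality, spin-flip symmetry and (B.2) now give

$$J\,\mathbb E\,\omega\big(\max_\mu|m_\mu|\big)\le\frac{\log2K}N+\frac1N\mathbb E\max_\mu\log\mathcal Z_N(Je_\mu)-\mathcal A_N(0)\le J\epsilon+o(1).$$

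**Optimality.** Let $Y$ be $Z$ or $\xi^1/\sqrt{\bar d}$. As $\beta\downarrow1$, the maximizer below tends to zero, and Taylor's formula gives

$$\max_u\big\{\mathbb E\log\cosh(\beta uY)-\beta u^2/2\big\}\sim\frac{3(\beta-1)^2}{4\,\mathbb EY^4}.$$

This role of the fourth moment near $\beta=1$ is classical [17]. The two fourth moments are $3$ and $1/\bar d$. So for $d<2/3$, a single archetype in Corollary 1 already gives more than $\mathcal A_*$. ∎

## 4 Conclusions

At every load, the pressure keeps the form it has at low storage, with $\log2\cosh$ replaced by a Parisi-type functional. Without a teacher one needs an order parameter for each example. One also needs an extra slow noise, which is a second Hopfield interaction if $\lambda>0$ and an SK interaction if $\lambda=0$. For $d\ge2/3$ and many archetypes, no single archetype is retrieved at equilibrium.

We make no claim about metastable retrieval states. The finite-connectivity regime $N\bar d=O(1)$, studied in [19], lies outside (H).

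## Appendix A. The Gaussian reference network

For $\nu\in\mathsf F$, let $g_i^\nu$ be standard Gaussian vectors in $\mathbb R^{N_\nu}$, where $N_\nu/N\to\alpha_\nu$. Let $H_{\rm SK}=\sqrt{b_0/N}\sum_{i<j}z_{ij}\sigma_i\sigma_j$ with standard Gaussian $z_{ij}$, and let the $h_i$ be copies of $h$. All these variables are independent. Put

$$G_N(h)=\frac1N\mathbb E\log\sum_\sigma\exp\Big\{\sum_{\nu\in\mathsf F}\frac{\beta_\nu}N\sum_{i<j}\langle g_i^\nu,g_j^\nu\rangle\sigma_i\sigma_j+H_{\rm SK}+\sum_ih_i\sigma_i\Big\}.$$

**Proposition 1.** *$G_N(h)\to\mathcal G(h)$, uniformly over $\mathbb Eh^2\le C$.*

The coupling matrices have bounded expected norm, so $\beta_\nu$ and $b_0$ may be replaced by sequences converging to them. Both sides are 1-Lipschitz for the Wasserstein distance $W_1$, and the laws in question form a $W_1$-compact set. It therefore suffices to treat a fixed $h$ with finitely many values $h^{(j)}$. We condition on the fields, which split the sites into classes of converging relative sizes.

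### A.1 Fixing radii and magnetizations

Linearize the interaction of family $\nu$ with a standard Gaussian vector, written as $\sqrt{s_\nu}\,\tau^\nu$ with $|\tau^\nu|^2=N_\nu$. Set $\tau^0=\sigma$, $N_0=N$ and $b_\nu=\beta_\nu s_\nu N_\nu/N$ for $\nu\in\mathsf F$. At fixed $s$, the configuration $\boldsymbol\tau=(\tau^\nu)_{\nu\in\{0\}\cup\mathsf F}$ has a centered Gaussian Hamiltonian $H$. After adding a Gaussian constant, its covariance is $N\Gamma(R)$, where

$$\Gamma(R)=\sum_{\nu\in\mathsf F}b_\nu R^0R^\nu+\frac{b_0}2(R^0)^2,\qquad R^\nu=\frac{\langle\tau^\nu,\tilde\tau^\nu\rangle}{N_\nu}.$$

Let $f_N$ be its quenched pressure minus $\Gamma(1,\dots,1)/2$. The reference measure is $e^{\sum_ih_i\sigma_i}$ times counting measure for $\sigma$, and the uniform probability on each sphere.

The variable $s_\nu$ has density $s^{-1}\exp\{\frac{N_\nu}2(\log s+1-s)+O(\log N)\}$. Whatever the fields, the pressure at fixed $s$ is Lipschitz in $\sqrt{s_\nu}$ with constant $C\|g^\nu\|_{\rm op}/\sqrt N$. Laplace's method and Gaussian concentration give

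$$G_N(h)=\sup_s\Big\{f_N+\sum_\nu\alpha_\nu\Lambda_\nu(s_\nu)\Big\}+\frac{b_0}4+o(1). \tag{A.1}$$

The same Lipschitz bound confines the supremum, and its limit, to a compact subset of $(0,\infty)^{\mathsf F}$ independent of $h$. It also shows that it suffices to compute $\lim f_N$ at fixed $s$.

Let class $j$ have $n_j$ sites, of which $n_j^+(\sigma)$ carry spin $+1$. For $m=(m_j)$ with $m_j\in[-1,1]$, multiply the reference measure by

$$\prod_j\big(1-|n_j^+(\sigma)-n_j(1+m_j)/2|\big)_+ .$$

Call the resulting measure $\pi_m$, and the corresponding pressure $f_N(m)$. This weight is continuous in $m$, is at most $1$, and allows at most two adjacent values of each $n_j^+$. Every slice with prescribed $(n_j^+)$ occurs for some $m$. There are polynomially many slices, so Gaussian concentration gives $f_N=\max_mf_N(m)+o(1)$.

### A.2 The interpolating pressure

Take $k$-paths $\mathbf q=(q^\nu)_{\nu\in\{0\}\cup\mathsf F}$, with $q_{-1}^\nu=0$. Let $y_\ell^\nu=\sum_{j\le\ell}\sqrt{q_j^\nu-q_{j-1}^\nu}\,z_j^\nu$, where the $z_j^\nu$ are independent standard Gaussian vectors. With $\zeta_\ell=\ell/k$, define

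$$X_{k-1}=\log\int e^{\sqrt{1-t}\,H+\sum_\nu\langle y_{k-1}^\nu,\tau^\nu\rangle}d\pi_m,\qquad X_{\ell-1}=\zeta_\ell^{-1}\log\mathbb E_{z_\ell}e^{\zeta_\ell X_\ell}\quad(\ell\ge1),$$

$$F(t,\mathbf q)=\frac1N\mathbb EX_0-\frac{1-t}2\Gamma(1,\dots,1)-\sum_\nu\frac{N_\nu}{2N}q_{k-1}^\nu .$$

Collect all the standard Gaussian variables, including those of $H$, in a vector $z$. Write the exponent in $X_{k-1}$ as $\langle z,\phi(\boldsymbol\tau)\rangle$. Let $\mathbb Q$ be the probability law of $(z,\boldsymbol\tau)$ with density

$$e^{\langle z,\phi(\boldsymbol\tau)\rangle-X_{k-1}}\prod_{\ell\ge1}e^{\zeta_\ell(X_\ell-X_{\ell-1})}=\exp\Big\{\langle z,\phi(\boldsymbol\tau)\rangle-\frac1k\sum_{\ell=0}^{k-1}X_\ell\Big\}$$

with respect to the Gaussian measure times $\pi_m$. Let $\mathcal F_\ell$ be generated by the variables of $H$ and by $z_0,\dots,z_\ell$. Write $\mathbb E^{(\ell)}$ for the $\mathbb Q$-average over two configurations drawn independently given $\mathcal F_\ell$. Gaussian integration by parts gives the usual formulas [20]

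$$\partial_tF=\frac1{2k}\sum_\ell\mathbb E^{(\ell)}\Gamma(R),\qquad \partial_{q_\ell^\nu}F=-\frac{N_\nu}{2kN}\bar R_\ell^\nu,\qquad \bar R_\ell^\nu:=\mathbb E^{(\ell)}R^\nu . \tag{A.2}$$

Since $\bar R_\ell^\nu=N_\nu^{-1}\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[\tau^\nu\mid\mathcal F_\ell]\big|^2$, each $\bar R^\nu$ is a $[0,1]$-valued path.

At $t=1$, the function $F$ splits into one-body terms. For a measure on the sphere of radius $\sqrt n$ in $\mathbb R^n$, let $\Psi_n(q)=n^{-1}\mathbb EX_0-q_{k-1}/2$ be the corresponding term. We use two known limits.

**(O1)** For the uniform probability on the sphere, $\Psi_n(q)\to\min_p\{\mathcal E(p)-\frac12\int pq\}$. The minimum is attained at a $k$-path $P(q)$ that depends continuously on the $k$-path $q$. See [13] and [9, Lemmas 2.2 and 2.3].

**(O2)** For counting measure on $\{\sigma\in\{\pm1\}^n:\sum_i\sigma_i=nm_n\}$, with $m_n\to m\in(-1,1)$, we have $\Psi_n(q)\to\inf_y\{\Phi_q(y)-my\}$. See [12, Proposition 7.5] and [9, Section 2.1].

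These references use the path $q/2$, the opposite sign, and normalized spin measures. By (A.2), both limits are locally uniform in $q$.

### A.3 Concentration of the overlaps

**Lemma 2.** *Let $k$ be a perfect square. Suppose that $\mathbf q\le C$ and that all increments of the paths are at least $k^{-2}$. Then for every $\nu$, uniformly in $t$, $m$ and $\mathbf q$,*

$$\frac1k\sum_\ell\mathbb E^{(\ell)}|R^\nu-\bar R_\ell^\nu|\le Ck^{-1/4}+o(1).$$

*Here $C$ does not depend on $k$, and $o(1)$ refers to $N\to\infty$ at fixed $k$.*

*Proof.* All expectations are under $\mathbb Q$. Write $\tau=\tau^\nu$ and $n=N_\nu$. Let $a_\ell$ and $C_\ell$ be the conditional mean and covariance of $\tau$ given $\mathcal F_\ell$. The numbers $\delta_\ell=n^{-1}\mathbb E|a_{\ell+1}-a_\ell|^2$ sum to at most $1$.

Each $X_\ell$ is jointly convex in $H$ and the fields. Its derivatives in the field of $\tau$ satisfy $\nabla X_\ell=a_\ell$, $\nabla^2X_{k-1}=C_{k-1}$ and

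$$\nabla^2X_{\ell-1}=\mathbb E[\nabla^2X_\ell\mid\mathcal F_{\ell-1}]+\zeta_\ell\operatorname{Cov}(a_\ell\mid\mathcal F_{\ell-1}).$$

Hence $C_\ell/k\preceq\nabla^2X_\ell\preceq C_\ell$.

*Thermal fluctuations.* For $\ell\le k-2$, realize $z_{\ell+1}$ as the endpoint of a Brownian motion indexed by $u\in[\ell,\ell+1]$. Define $X_u,a_u,C_u$ accordingly; the Hessian bounds still hold. By Itô's formula, the martingale $a_u$ has total quadratic variation rate at least

$$k^{-2}\|\nabla^2X_u\|_{\rm HS}^2\ge k^{-4}\|C_u\|_{\rm HS}^2 .$$

As $|a_u|^2\le n$, some $u$ satisfies $\mathbb E\|C_u\|_{\rm HS}\le k^2\sqrt n$. Now $C_\ell=\mathbb E[C_u\mid\mathcal F_\ell]+\operatorname{Cov}(a_u\mid\mathcal F_\ell)$, and the last matrix has expected trace at most $n\delta_\ell$. Therefore

$$e_\ell:=\mathbb E^{(\ell)}\big(R^\nu-\langle\tau,a_\ell\rangle/n\big)^2=n^{-2}\,\mathbb E\langle\tau,C_\ell\tau\rangle\le\delta_\ell+k^2/\sqrt n .$$

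Since $e_{k-1}\le1$, we get $\sum_\ell e_\ell\le3$ for large $N$.

*Fluctuations given the configuration.* Split the levels into $\sqrt k$ intervals $\mathcal B$ of length $\sqrt k$. Put $f_{\mathcal B}=(n\sqrt k)^{-1}\sum_{\ell\in\mathcal B}\langle\tau,a_\ell\rangle$.

Given $\boldsymbol\tau$, the law $\mathbb Q_{\boldsymbol\tau}$ of $z$ has a potential with Hessian $\mathsf H=\mathrm{Id}+k^{-1}\sum_\ell\nabla_z^2X_\ell$. The Brascamp–Lieb inequality [21] states that $\operatorname{Var}f\le\mathbb E\langle\nabla_zf,\mathsf H^{-1}\nabla_zf\rangle$ under this law. For any direction $w$, the Cauchy–Schwarz inequality for the joint Hessians of the $X_\ell$ gives

$$(\partial_wf_{\mathcal B})^2\le\frac1{n^2k}\Big(\sum_{\mathcal B}\partial_w^2X_\ell\Big)\Big(\sum_{\mathcal B}\langle\tau,C_\ell\tau\rangle\Big)\le\langle w,\mathsf Hw\rangle\,n^{-2}\sum_{\mathcal B}\langle\tau,C_\ell\tau\rangle .$$

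Thus $\mathbb E\operatorname{Var}(f_{\mathcal B}\mid\boldsymbol\tau)\le\sum_{\mathcal B}e_\ell$. Choose $\boldsymbol\tau_0$ whose conditional variance obeys this bound, and call its conditional mean $c_{\mathcal B}$.

*Symmetry.* Permutations within classes and rotations of the spheres preserve $\pi_m$ and act orthogonally on $z$. So the conditional law of $f_{\mathcal B}$ depends only on the orbit of $\boldsymbol\tau$.

Every orbit in the support contains a point $\boldsymbol\tau$ that differs from $\boldsymbol\tau_0$ by at most one Ising spin per class. For this point, $|\phi(\boldsymbol\tau)-\phi(\boldsymbol\tau_0)|\le C$, and $f_{\mathcal B}$ changes by $O(N^{-1/2})$ at fixed $z$. The density $d\mathbb Q_{\boldsymbol\tau}/d\mathbb Q_{\boldsymbol\tau_0}$ is proportional to $e^{\langle z,\phi(\boldsymbol\tau)-\phi(\boldsymbol\tau_0)\rangle}$. Since $\mathsf H\succeq\mathrm{Id}$, linear functions are sub-Gaussian under $\mathbb Q_{\boldsymbol\tau_0}$, so this density has $L^2$ norm at most $C$. By Cauchy–Schwarz,

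$$\mathbb E|f_{\mathcal B}-c_{\mathcal B}|\le C\Big(\sum_{\mathcal B}e_\ell\Big)^{1/2}+o(1).$$

Set $\delta_{k-1}=0$. For $\ell\in\mathcal B$, the three steps give

$$\mathbb E^{(\ell)}|R^\nu-c_{\mathcal B}|\le\sqrt{e_\ell}+\Big(\sum_{\mathcal B}\delta_j\Big)^{1/2}+C\Big(\sum_{\mathcal B}e_j\Big)^{1/2}+o(1).$$

Replacing $c_{\mathcal B}$ by the mean $\bar R_\ell^\nu$ costs a factor $2$. Averaging over $\ell$ and using concavity of the square root finishes the proof. ∎

### A.4 Proof of Proposition 1

Fix $m$ and $[0,1]$-valued $k$-paths $p^0,p^\nu$. Starting from $q_\ell^\nu(0)=(\ell+1)/k^2$ for all species, solve

$$\dot q^0=b_0w_t+\sum_{\nu\in\mathsf F}b_\nu p^\nu,\qquad \dot q^\nu=\beta_\nu s_\nu\bar R^0(t,\mathbf q)\quad(\nu\in\mathsf F),$$

where $w_t$ is either $p^0$ or $\bar R^0(t,\mathbf q)$. The velocities are bounded paths, so all increments stay at least $k^{-2}$. In that region the right side is smooth in $\mathbf q$ and continuous in $t$, $m$ and $p$. The solution therefore exists, is unique, and depends continuously on the parameters.

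Put $\hat R=\int_0^1\bar R^0dt$. By (A.2) and Lemma 2, the products $\bar R^0\bar R^\nu$ with $\nu\in\mathsf F$ cancel in $dF/dt$. Integrating in $t$ gives

$$f_N(m)=F(1,\mathbf q(1))+\sum_{\nu\in\mathsf F}\frac{b_\nu}2\int p^\nu\hat R+\frac{b_0}4\int_0^1\!\!\int\big[w_t^2-(\bar R^0-w_t)^2\big]dt+O(k^{-1/4})+o(1). \tag{A.3}$$

*Upper bound.* Take $w_t=p^0$, and let $q$ be as in (2). Up to the errors in (A.3), the Ising part of $F(1,\mathbf q(1))$ is at most $\mathbb E\Phi_q(h)$, as one sees by dropping the weight in $\pi_m$. By (O1), the part of sphere $\nu$ plus $\frac{b_\nu}2\int p^\nu\hat R$ is at most $\alpha_\nu\mathcal E(p^\nu)$. These bounds are uniform in $m$. Refining the grid so that $k\to\infty$, we obtain

$$\limsup f_N\le\mathbb E\Phi_q(h)+\sum_\nu\alpha_\nu\mathcal E(p^\nu)+\frac{b_0}4\int(p^0)^2 . \tag{A.4}$$

*Lower bound.* Take $w_t=\bar R^0$. Given $p^0$, choose $p^\nu=P(\beta_\nu s_\nu p^0)$, then $q$ as in (2), and finally $m_j=\Phi_q'(h^{(j)})$. The map $p^0\mapsto\hat R$ is a continuous self-map of the compact convex set of $[0,1]$-valued $k$-paths. By Brouwer's theorem it has a fixed point. Along a subsequence realizing $\liminf f_N$, we may assume that these fixed points converge.

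At a fixed point, $q^0(1)=q+O(1/k)+o(1)$ and $q^\nu(1)=\beta_\nu s_\nu p^0+O(1/k)$. By (O1), (O2) and our choices of $p^\nu$ and $m$, both one-body inequalities above become asymptotic equalities. Jensen's inequality gives $\int_0^1\!\int w_t^2\,dt\ge\int(p^0)^2$. So $\liminf f_N$ is at least the infimum of the right side of (A.4), minus $Ck^{-1/4}$.

Let $k\to\infty$ and substitute in (A.1). ∎

## Appendix B. From examples to Gaussian noise

Write $x=(x^\mu)_{\mu\le K}$. The blocks $x^\mu\in\mathbb R^B$ are independent and centered, with $B=1$ in the supervised case and $B=M$ in the unsupervised case. Decompose $\chi=r+\varepsilon$. Since $\kappa Mr^2\le1$, $\kappa\le1$ and $|\varepsilon|\le2$,

$$\mathbb E\langle w,x^\mu\rangle^4\le C|w|^4/\bar d. \tag{B.1}$$

**Proposition 2.** *Theorem 1 holds for the supervised protocol, and for the unsupervised protocol when $\lambda>0$. Moreover, for fixed $J\in\mathbb R$,*

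$$\frac1N\mathbb E\max_\mu\log\mathcal Z_N(Je_\mu)\le\mathcal A_N(Je_1)+o(1). \tag{B.2}$$

*Both statements remain true if an independent $H_{\rm SK}$ is added to the exponent and its parameter $b_0$ is used in (2).*

In these cases (H) gives $KB=O(N)$ and $B/(N\bar d)\to0$. By (B.1), $\mathbb E|x|^4\le(KB)^2+CKB^2/\bar d\le CN^2$.

### B.1 Moment estimates

For i.i.d. vectors $y_1,\dots,y_N$ in dimension $O(N)$, put $[y]=\|\mathbb Eyy^{\mathsf T}\|_{\rm op}^{1/2}$ and

$$S(y)=\max_\sigma\Big|\frac1N\sum_i\sigma_iy_i\Big|=\sup_{|w|\le1}\frac1N\sum_i|\langle w,y_i\rangle| .$$

**Lemma 3.** *(a) $\mathbb ES(y)^2\le C[y]^2$. For i.i.d. pairs $(y_i,y_i')$,*

$$\mathbb E\max_\sigma\Big|\frac1{N^2}\sum_{i\ne j}\langle y_i,y_j'\rangle\sigma_i\sigma_j\Big|\le C[y][y'] .$$

*(b) Suppose $[y]\le1$ and $\mathbb E|y|^4\le CN^2$. Then $\mathbb E[S^2\mathbf 1_{S>C'}]\to0$ for some constant $C'$. For $L\ge1$,*

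$$\mathbb E\sup_{|w|\le1}\frac1N\sum_i\big(|\langle w,y_i\rangle|-L\big)_+\le CL^{-1/3}.$$

*Proof.* (a) Symmetrization and the contraction principle [22, Theorem 4.12] give $\|S\|_2\le[y]+4\sqrt{\mathbb E|y|^2/N}\le C[y]$. The bilinear form is at most $S(y)S(y')+N^{-2}\sum_i|y_i||y_i'|$.

(b) Deleting $y_i$ lowers $S$ by an amount between $0$ and $|\langle w^*,y_i\rangle|/N$, where $w^*$ is a maximizer. The Efron–Stein inequality gives

$$\operatorname{Var}S\le N^{-1}\mathbb E\big[S\max_i|y_i|\big]=O(N^{-1/4}),$$

which proves the first claim.

The second is a PAC-Bayesian margin bound in the manner of [23]. For $t\ge1$, let $\mathsf n(w)=\#\{i:|\langle w,y_i\rangle|>t\}$ and $\bar{\mathsf n}=\mathbb E\mathsf n$. Then $\mathbb Ee^{\mathsf n(w)-2\bar{\mathsf n}(w)}\le1$. Let $\Pi_w=\mathcal N(w,t^{4/3}\mathrm{Id}/N)$. For $|w|\le1$, the entropy inequality gives

$$\tfrac12\mathsf n(w)\le\int\mathsf n\,d\Pi_w\le2\int\bar{\mathsf n}\,d\Pi_w+\frac N{2t^{4/3}}+\log\int e^{\mathsf n-2\bar{\mathsf n}}d\Pi_0 .$$

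The last term does not depend on $w$ and has nonpositive mean. Markov's inequality gives $\int\bar{\mathsf n}\,d\Pi_w\le N(4t^{-2}+Ct^{-4/3})$. Hence $\mathbb E\sup_{|w|\le1}\mathsf n(w)\le CNt^{-4/3}$. Integrate over $t\ge L$. ∎

### B.2 Proof of Proposition 2

**Step 1: linearization and truncation.** Let $\Sigma$ be the covariance of $x$, and let $\varrho=\mathcal N(0,\mathrm{Id}/(\beta N))$. Then

$$\mathcal A_N+\frac{\beta\operatorname{tr}\Sigma}{2N}=\frac1N\mathbb E\log\sum_\sigma\int\exp\Big\{H_{\rm SK}+\sum_i\sigma_i\big(h_{J,i}+\beta\langle x_i,\theta\rangle\big)\Big\}\varrho(d\theta). \tag{B.3}$$

Given $\sigma$, the Gibbs law of $\theta$ is $\varrho$ shifted by $N^{-1}\sum_i\sigma_ix_i$. Fix a large constant $D\ge2$. On $\{S(x)\le C'\}$, restricting to $|\theta|\le D$ loses at most a factor $2$ in the integral. On the complement, the loss in pressure is at most $C(1+S(x)^2)$. By Lemma 3(b), the expected loss is $o(1)$.

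Let $\mathsf c(t)=\max(-L,\min(t,L))$. On any fixed ball, replacing $\langle x_i,\theta\rangle$ by $\mathsf c(\langle x_i,\theta\rangle)$ costs $O(L^{-1/3})$ in expectation, by the same lemma. Both errors are bounded by random variables that do not involve the source.

**Step 2: a covering.** Let $E_0$ be the sum of those spaces among $E_1,E_2$ that have dimension $o(N)$, with $E_2=\{0\}$ in the supervised case. Let $g_i$ be independent centered Gaussian vectors with covariance $\Sigma$ on $E_0^\perp$ and $0$ on $E_0$.

For $I\subset\{1,\dots,K\}$, let $U_I$ be the sum of $E_0$ and the blocks indexed by $I$. This space is $\Sigma$-invariant, and the orthogonal projection $P_I$ onto it acts block by block. Define the seminorm

$$\|v\|_I=\Big(\bar d^{-1}\sum_{\mu\notin I}|v^\mu|^4\Big)^{1/4}.$$

Call a pair $(I,u)$ *admissible* if

$$\{1,\dots,k_0\}\subset I,\qquad |I|\le k_0+\frac{D^4}{\delta^4\bar d},\qquad |u|\le D,\qquad \|u\|_I\le\delta .$$

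Here $\delta\to0$ so slowly that $(B/\bar d+\dim E_0)/(N\delta^6)\to0$. For such a pair, set

$$V_{I,u}=\big\{v:\ |v|\le2D,\ \ \|v\|_I\le2\delta,\ \ |P_Iv|\le\delta,\ \ |\langle v,u\rangle|+|\langle v,\Sigma u\rangle|\le2D\delta\big\}.$$

Given $|\theta|\le D$, let $I$ consist of $1,\dots,k_0$ and all $\mu$ with $|\theta^\mu|^2>\delta^4\bar d/D^2$. Then both $(I,\theta)$ and $(I,P_I\theta)$ are admissible.

For each $I$, choose a $\delta$-net of the admissible $u\in U_I$, with at most $(3D/\delta)^{\dim U_I}=e^{o(N)}$ points. If $u$ is the net point nearest to $P_I\theta$, then $\theta-u\in V_{I,u}$. Since $|I|=o(N)$ and $K=O(N)$, there are $e^{o(N)}$ sets $I$. So the ball of radius $D$ is covered by a deterministic family of $e^{o(N)}$ sets $u+V_{I,u}$.

**Step 3: replacement.** For admissible $(I,u)$, put

$$X_{I,u}=\frac1N\log\sum_\sigma\int_{V_{I,u}}\exp\Big\{H_{\rm SK}+\sum_i\sigma_i\big[h_{J,i}+\beta\,\mathsf c(\langle x_i,u\rangle+\langle x_i,v\rangle)\big]\Big\}\varrho(dv).$$

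Define $Y_{I,u}$ in the same way, with $\langle g_i,v\rangle$ in place of $\langle x_i,v\rangle$. We claim that, at fixed $L$ and uniformly in $(I,u)$,

$$\mathbb EX_{I,u}-\mathbb EY_{I,u}\to0. \tag{B.4}$$

Replace one site at a time. At each step we compare two quantities $N^{-1}\mathbb E\log\omega'(e^{\sigma_i[\cdots]})$, where $\omega'$ is the Gibbs average without the term of site $i$. This average is independent of $(h_{J,i},x_i,g_i)$. The argument of the logarithm lies in a fixed compact subset of $(0,\infty)$, where we approximate the logarithm by a polynomial.

It thus suffices to show that, for fixed $j$ and any $v_1,\dots,v_j\in V_{I,u}$, the vectors

$$\big(h_J,(\langle x,u+v_l\rangle)_{l\le j}\big)\qquad\text{and}\qquad\big(h_J,(\langle x,u\rangle+\langle g,v_l\rangle)_{l\le j}\big)$$

are at bounded-Lipschitz distance $o(1)$, uniformly.

Let a prime denote restriction to the blocks outside $I$. In the first vector, replacing $v_l$ by $v_l'$ costs $O(\delta)$ in $L^2$. The pair $(h_J,\langle x,u-u'\rangle)$ is common to both vectors. It is independent of the remainders

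$$(\langle x,u'+v_l'\rangle)_l\qquad\text{and}\qquad(\langle x,u'\rangle+\langle g,v_l\rangle)_l .$$

By the definition of $V_{I,u}$, their covariances are bounded and differ by $O(\delta)$. By (B.1), the fourth moments of their independent non-Gaussian summands add up to $O(\delta^4)$. Lyapunov's central limit theorem proves (B.4).

**Step 4: upper bound.** On $V_{I,u}$, shifting $\varrho$ by $u$ multiplies its density by $e^{-\beta N|u|^2/2+O(N\delta)}$.

Changing the data of one site changes $X_{I,u}$ by $O(L/N)$. Also, $X_{I,u}$ is $O(N^{-1/2})$-Lipschitz in the SK couplings. So it is sub-Gaussian with variance parameter $O(L^2/N)$. The expected maximum of the $e^{o(N)}$ centered variables in the covering is therefore $o(1)$. With (B.4), the quantity (B.3) is at most

$$\max_{I,u}\Big\{\mathbb EY_{I,u}-\frac\beta2|u|^2\Big\}+O(L^{-1/3})+o(1).$$

Remove $\mathsf c$ from $Y_{I,u}$ by applying Lemma 3(b) to $(x_i,g_i)$. Then extend the integral to all $v$ and perform it. The result is

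$$G_N(h_J+\beta\langle x,u\rangle)+\frac{\beta\operatorname{tr}\Sigma}{2N}+o(1).$$

Proposition 1 and $L\to\infty$ give the upper bound in (3). Including the $K$ sources $Je_\mu$ in the maximum leaves $e^{o(N)}$ variables. By symmetry between archetypes, the same upper bound holds for the left side of (B.2).

**Step 5: lower bound.** Let $u$ be a maximizer in (3), and choose $I$ so that $(I,u)$ is admissible. Restrict (B.3) to $u+V_{I,u}$, insert $\mathsf c$, apply (B.4), and remove $\mathsf c$. It remains to show that, in the resulting Gaussian network, restricting $v$ to $V_{I,u}$ costs $o(1)$.

Consider the disorder-averaged Gibbs law of $v$ without the restriction. Given $\sigma$ and the disorder, $v$ has law $\varrho$ shifted by $N^{-1}\sum_i\sigma_ig_i$. So $\mathbb E|v|^4\le C$, and $|v|\le2D$ with probability tending to one if $D$ is large.

The averaged law is invariant under rotations of $E_1$ and of $E_2$, and it agrees with $\varrho$ on $E_0$. Hence $\mathbb E\langle v,w\rangle^4\le C/N^2$ for every unit vector $w$. It follows that

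$$\mathbb E\|v\|_I^4\le\frac{CKB^2}{N^2\bar d}=o(\delta^4),\qquad \mathbb E|P_Iv|^2\le\frac{C\dim U_I}N=o(\delta^2),\qquad \mathbb E\big[\langle v,u\rangle^2+\langle v,\Sigma u\rangle^2\big]=o(\delta^2).$$

Thus the Gibbs mass of $V_{I,u}$ tends to one in probability. The same argument gives $\varrho(V_{I,u})\to1$. The loss in pressure therefore tends to zero in probability. It is at most $C(1+S(g)^2)$, which is bounded in $L^2$, so it also tends to zero in mean. This proves (3), and with it (B.2). ∎

## Appendix C. Large data-sets: end of the proof of Theorem 1

The remaining case is the unsupervised protocol with $\lambda=0$, where $KM$ may be much larger than $N$. Let $x^0=(\xi^\mu/\sqrt{\bar d})_\mu$, which is the supervised data vector for $r=1$. We have

$$x^{\rm unsup}=\sqrt{1-\lambda_N}\,x^0+x',\qquad x'=\sqrt{\kappa/\bar d}\,(\xi^\mu\varepsilon^{\mu,a})_{\mu,a},$$

and $x'$ has covariance $\lambda_N\mathrm{Id}$. Replacing $x$ by $x^0$ thus changes the right side of (3) by $o(1)$.

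By Proposition 2, it suffices to compare the network with the one built from $x^0$ plus an independent $H_{\rm SK}$ with $b_0=\beta^2\gamma$. The comparison below holds with any source depending on $\xi$ and $\sigma$. Applied to the source $JN\max_\mu m_\mu$, it also proves (B.2) in this case.

The cross terms between $x^0$ and $x'$ involve only the $K$-dimensional projection of $x'$ on $E_1$. By Lemma 3(a), dropping them and the factor $1-\lambda_N$ costs $O(\sqrt{\lambda_N})$. The remaining extra term in the exponent is $\sum_{\mu,a}Q_{\mu a}$, where

$$Q_{\mu a}(\sigma)=\frac{\beta\kappa}{N\bar d}\sum_{i<j}\xi_i^\mu\xi_j^\mu\,\varepsilon_i^{\mu,a}\varepsilon_j^{\mu,a}\,\sigma_i\sigma_j .$$

Along a subsequence, $M$ is bounded or tends to infinity. If it is bounded, then $\gamma=0$, and Lemma 3(a) removes this term at cost $O(\lambda_N)$. Assume from now on that $M\to\infty$. Then

$$\kappa\le\lambda_N+1/M\to0,\qquad KM\lambda_N^2/N\to\gamma,\qquad KM\kappa^3=o(N).$$

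**Gaussian replacement.** Define $Q_{\mu a}'$ by replacing each product $\varepsilon_i^{\mu,a}\varepsilon_j^{\mu,a}$ with an independent centered Gaussian of variance $(1-r^2)^2$. Given $\xi$, the processes $Q_{\mu a}$ and $Q_{\mu a}'$ are centered and have the same covariance.

Let $n_\mu=\sum_i|\xi_i^\mu|$. In either model, the archetypes with $n_\mu>2N\bar d$ change the pressure by at most

$$\frac KN\cdot\frac{\beta\lambda_N\sqrt M}{N\bar d}\,\mathbb E\big[n_1^2\mathbf 1_{n_1>2N\bar d}\big].$$

This is $o(1)$ by Chernoff's bound, because $K\lambda_N\sqrt M=O(N)$ and $N\bar d\to\infty$.

For the other archetypes, Hoeffding's inequality gives $\mathbb E[e^{c|Q(\sigma)|/\kappa}\mid\xi]\le C$ for every $\sigma$, where $Q$ is $Q_{\mu a}$ or $Q_{\mu a}'$. Replace these terms one at a time. Let $\omega'$ be the Gibbs average without the current term, and put $\varphi(t)=\log\omega'(e^{tQ})$. The expectations of $\varphi'(0)$ and $\varphi''(0)$ agree for the two choices of $Q$. For $t\in[0,1]$,

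$$\mathbb E|\varphi'''(t)|\le8\,\mathbb E\big[\omega'(|Q|^3e^{|Q|})\,\omega'(e^{|Q|})\big]\le C\kappa^3 .$$

The total change in pressure is $O(KM\kappa^3/N)=o(1)$.

**Equalizing the variances.** Put $\varpi=M\lambda_N^2/N$ and $y_i=\big((\xi_i^\mu)^2/\bar d-1\big)_\mu\in\mathbb R^K$. Given $\xi$, the new couplings are independent centered Gaussians with variances

$$v_{ij}=\frac{\beta^2\varpi}N\langle\mathbf 1+y_i,\mathbf 1+y_j\rangle .$$

By Gaussian interpolation, replacing $v_{ij}$ by $\bar v=\beta^2\varpi K/N$ changes the pressure by at most

$$\frac1N\mathbb E\max_\sigma\Big|\sum_{i<j}(v_{ij}-\bar v)\sigma_i\sigma_j\Big|\le C\Big(\frac\varpi{\bar d}+\sqrt{\frac\varpi{\bar d}\,\varpi K}\Big).$$

The inequality is Lemma 3(a), with $[y]^2\le1/\bar d$ and $[\mathbf 1]^2=K$. By (H), $\varpi/\bar d\to0$ and $\varpi K\to\gamma$. So the error vanishes, and we are left with an independent SK interaction whose parameter $N\bar v$ tends to $\beta^2\gamma$. This completes the proof of Theorem 1. ∎
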